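\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the adaptive rate of convergence for the noisy Exponential Radon Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek and Arya showed that no estimator based on noisy Exponential Radon Transform (ERT) data is minimax optimal for the pointwise risk across the Sobolev scale, and that the adaptive rate of convergence is $(\log n/n)^{(\beta-1)/(2\beta+1)}$. We give a short, self-contained proof of this theorem, which also covers their estimator. The upper bound comes from an inequality for Lepski's rule that holds for every sample. Both negative statements come from one application of the Cauchy--Schwarz inequality.
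\end{abstract}

\section{Introduction}

In Single Photon Emission Computed Tomography (SPECT), the distribution of a radioactive tracer in the body is recovered from photon counts recorded outside it. Some photons are absorbed on their way to the detector. When the absorption rate is constant, the measurements are modelled by the exponential Radon transform
\[
T_\mu f(\theta,s)=\int_{y\cdot\theta=s}e^{\mu y\cdot\theta^\perp}f(y)\,dy,\qquad \theta\in\mathrm S^1,\ s\in\mathbb R,
\]
where $\mu\in\mathbb R$ is known and $\perp$ denotes rotation by $\pi/2$. An inversion formula for exact data was given by Tretiak and Metz \cite{TM}, see also \cite{Natterer}.

For noisy data and known smoothness, minimax rates were found in \cite{KT} for $\mu=0$ and in \cite{A} for general $\mu$. For unknown smoothness and $\mu=0$, Cavalier \cite{Cavalier} selected the bandwidth by Lepski's method \cite{Lepski,LMS}, at the cost of a logarithmic factor. Abhishek and Arya extended this to the ERT and proved that the resulting rate is the adaptive rate in the sense of Tsybakov \cite{Tsybakov}. This is their main result, \cite[Theorem 4]{AA}, and it is Theorem \ref{main} below. Their upper bound goes through an oracle bandwidth, a sum over pairs of bandwidths, tail bounds for differences of estimators, and fourth moments. Their lower bound, modelled on \cite{Butucea}, uses Lyapunov's central limit theorem, a general lower bound from \cite{Tsybakov}, a Sobolev estimate for $T_\mu$, and the minimax lower bound of \cite{A}. The closest later work we know of is that of Brenner Miguel and Steck \cite{BS}, on density estimation from classical Radon data. They obtain the analogous rate with a rule of Goldenshluger--Lepski type and Bernstein's inequality, and they show that minimax optimality on one class forces the logarithmic loss on rougher classes.

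Two observations remove all the steps of \cite{AA} just listed. The first is that Lepski's rule can select too small a bandwidth only if the threshold at that bandwidth is already dominated by the bias plus the largest excess of the noise over its nominal level. So we never estimate the probability of a wrong selection, and the rule need not be modified. The second is that an estimator which beats the adaptive rate on one class must have a large risk at $f=0$. As $0$ belongs to every class, this single bound controls both factors in the definition of the adaptive rate. No minimax lower bound is needed, and the non-existence of an optimal estimator follows at once.

The underlying tools are known. Measuring the noise by its largest excess is a device used by Goldenshluger and Lepski \cite{GL11,GL14} for their own selection rules. Deterministic analyses of Lepski's rule, for noise that stays below its nominal level, can be found in \cite{Mathe,BMM}. Our exponential moment bound is the usual first step towards Bernstein's inequality. The Cauchy--Schwarz argument is the one behind the constrained risk inequality of Brown and Low \cite{BL}, in the form given by Duchi and Ruan \cite{DR}, and we apply it to the two hypotheses of \cite{KT,A,AA}. All of these steps are proved below.

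Section 2 fixes the model and the definitions. Section 3 describes the estimator and proves the upper bound, the lower bound and the main theorem, in that order. The appendix verifies the standard properties of the kernel.

\section{Set-up and definitions}

Fix $L,C,\sigma>0$. Let $B(L)$ be the class of a.e.\ continuous functions $f:\mathbb R^2\to[-L,L]$ supported in the closed unit disc. For $\beta>1$, let $H(\beta)$ be the class of continuous integrable functions with
\[
\int_{\mathbb R^2}(1+|\xi|^2)^\beta|\widetilde f(\xi)|^2\,d\xi\le C,\qquad\text{where }\ \widetilde f(\xi)=\int_{\mathbb R^2}f(y)e^{-i\xi\cdot y}\,dy.
\]
We observe $(\theta_i,s_i,Y_i)$ for $i=1,\dots,n$, where
\[
Y_i=T_\mu f(\theta_i,s_i)+\epsilon_i.
\]
The points $(\theta_i,s_i)$ are uniform on $\mathrm S^1\times[-1,1]$, the errors $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. The aim is to estimate $f(x)$ at a fixed point $x$. For an estimator $\hat f$ of this number, put
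\[
R_\beta(\hat f)=\sup_{f\in H(\beta)\cap B(L)}\big(E_f(\hat f-f(x))^2\big)^{1/2}.
\]
The smoothness ranges over $B_n=\{\beta_1<\dots<\beta_{N_n}\}$, where $\beta_1>1$ is fixed and $\beta_{N_n}\to\infty$. The two rates of interest are
\[
\phi_{n,\beta}=\Big(\frac1n\Big)^{\frac{\beta-1}{2\beta+1}},\qquad
\psi_{n,\beta}=\Big(\frac{\log n}{n}\Big)^{\frac{\beta-1}{2\beta+1}}.
\]

\begin{definition}\label{attain}
A sequence of estimators $\hat f_n$ attains the positive rate $\gamma_{n,\beta}$ if
\[
\limsup_{n\to\infty}\ \sup_{\beta\in B_n}\ \gamma_{n,\beta}^{-1}R_\beta(\hat f_n)<\infty.
\]
It is an optimal adaptive estimator if it attains the minimax rate $\phi_{n,\beta}$.
\end{definition}

\begin{definition}[\cite{Tsybakov,AA}]\label{arc}
The rate $\psi_{n,\beta}$ is an adaptive rate of convergence if:
\begin{enumerate}
\item[(a)] it is attainable;
\item[(b)] whenever $\gamma_{n,\beta}$ is attainable and $\gamma_{n,\beta'}/\psi_{n,\beta'}\to0$ for a fixed $\beta'$ (lying in $B_n$ for all large $n$), there is $\beta''\in B_n$ such that
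\[
\frac{\gamma_{n,\beta'}}{\psi_{n,\beta'}}\cdot\frac{\gamma_{n,\beta''}}{\psi_{n,\beta''}}\longrightarrow\infty.
\]
\end{enumerate}
\end{definition}

\begin{remark}
The upper bound below holds at every $x\in\mathbb R^2$. The lower bound needs $|x|<1$, since all functions in $H(\beta)\cap B(L)$ vanish where $|x|\ge1$. In \cite[Theorem 4]{AA} the fraction in $\psi_{n,\beta}$ is printed upside down; the intended rate is the one above, as \cite[Theorem 3]{AA} shows.
\end{remark}

\section{The adaptive strategy and its rate}

For $0<\delta\le1$, the filtered backprojection estimator of \cite{A} is
\[
\bar f_\delta=\frac1n\sum_{i=1}^nW_\delta(\theta_i,s_i)Y_i,
\]
where
\[
W_\delta(\theta,s)=e^{-\mu x\cdot\theta^\perp}K_\delta(x\cdot\theta-s),\qquad
K_\delta(s)=\frac1\pi\int_{|\mu|}^{\sqrt{\delta^{-2}+\mu^2}}r\cos(sr)\,dr.
\]
Write $f_\delta=E_f\bar f_\delta$. The following standard facts are proved in the appendix.

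\begin{lemma}\label{kernel}
There is $c_0=c_0(\mu,x)$ such that $|W_\delta|\le c_0\delta^{-2}$ and $EW_\delta^2(\theta_1,s_1)\le c_0\delta^{-3}$. If $f\in H(\beta)\cap B(L)$, then $(f_\delta-f(x))^2\le C\delta^{2\beta-2}/(\beta-1)$.
\end{lemma}

For $f\in B(L)$ we have $|Y_1|\le V:=2Le^{|\mu|}+|\epsilon_1|$, and $V$ is independent of $(\theta_1,s_1)$. Set
\[
c_1=c_0E\big[V^2e^{c_0V}\big]<\infty,\qquad A=c_1+4.
\]
Fix $a\ge2$, let $n\ge16$, and define the grid and the nominal noise level by
\[
\Delta_n=\{a^{-j}:j=0,1,\dots\}\cap\Big[\frac{\log n}{n},1\Big],\qquad
w(\delta)=\Big(\frac{\log(e/\delta)}{n\delta^3}\Big)^{1/2}.
\]
The function $w$ is decreasing. Since $\log\log n\ge1$,
\begin{equation}\label{grid}
1\le\log(e/\delta)\le\log n\le n\delta\qquad(\delta\in\Delta_n).
\end{equation}
Take any thresholds $\tau(\delta,\eta)$ such that, for some constant $A'$,
\begin{equation}\label{thr}
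3Aw(\eta)\le\tau(\delta,\eta)\le A'w(\eta)\qquad(\eta<\delta\text{ in }\Delta_n).
\end{equation}
The simplest choice is $\tau(\delta,\eta)=3Aw(\eta)$. The thresholds of \cite{AA} also qualify, see Remark \ref{theirs}. Lepski's rule is
\[
\bar\delta=\max\big\{\delta\in\Delta_n:\ |\bar f_\delta-\bar f_\eta|\le\tau(\delta,\eta)\text{ for all }\eta\in\Delta_n,\ \eta<\delta\big\},\qquad f^*=\bar f_{\bar\delta}.
\]
The smallest grid point passes this test vacuously, so $f^*$ is well defined. It depends on neither $\beta$ nor $C$.

We bound its error in terms of the bias and the largest excess of the noise,
\[
b(\delta)=\max_{\eta\in\Delta_n,\ \eta\le\delta}|f_\eta-f(x)|,\qquad
M=\max_{\eta\in\Delta_n}\big(|\bar f_\eta-f_\eta|-Aw(\eta)\big)_+.
\]

\begin{lemma}\label{path}
For every sample and every $\delta\in\Delta_n$,
\[
|f^*-f(x)|\le3b(\delta)+3M+(A+A')w(\delta).
\]
\end{lemma}

\begin{proof}
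Put $u=b(\delta)+M$. By the triangle inequality,
\begin{equation}\label{each}
|\bar f_\eta-f(x)|\le u+Aw(\eta)\qquad(\eta\in\Delta_n,\ \eta\le\delta).
\end{equation}
If $\bar\delta\ge\delta$, then $|f^*-\bar f_\delta|\le A'w(\delta)$, and \eqref{each} at $\delta$ gives the claim. If $\bar\delta<\delta$, then the grid point $a\bar\delta\le\delta$ fails the test. So for some grid point $\eta\le\bar\delta$,
\[
3Aw(\eta)<|\bar f_{a\bar\delta}-\bar f_\eta|\le2u+2Aw(\eta).
\]
Hence $Aw(\bar\delta)\le Aw(\eta)<2u$, and \eqref{each} at $\bar\delta$ gives $|f^*-f(x)|\le3u$.
\end{proof}

\begin{lemma}\label{noise}
For every $f\in B(L)$ we have $E_fM^2\le4/n$.
\end{lemma}

\begin{proof}
Fix $\eta\in\Delta_n$, and put $\ell=\log(e/\eta)$ and $t=(\ell\eta^3/n)^{1/2}$. Then $ntw(\eta)=\ell$, and $t\le\eta^2$ by \eqref{grid}. Thus $X=W_\eta(\theta_1,s_1)Y_1$ satisfies $|tX|\le c_0V$. From $e^z\le1+z+z^2e^{|z|}$ and Lemma \ref{kernel},
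\[
E_fe^{\pm tX}\le1\pm tf_\eta+c_1t^2\eta^{-3}\le\exp(\pm tf_\eta+c_1\ell/n).
\]
By independence, $E_f\exp(nt|\bar f_\eta-f_\eta|)\le2e^{c_1\ell}$. Now use $z_+^2\le e^z$ with $z=nt|\bar f_\eta-f_\eta|-A\ell$:
\[
E_f\big(|\bar f_\eta-f_\eta|-Aw(\eta)\big)_+^2\le\frac{2e^{(c_1-A)\ell}}{(nt)^2}=\frac{2e^{-4\ell}}{n\ell\eta^3}\le\frac{2\eta}{n}.
\]
Sum over $\eta\in\Delta_n$ and use $\sum_{j\ge0}a^{-j}\le2$.
\end{proof}

These two lemmas give an oracle inequality, and with it the rate $\psi_{n,\beta}$. The constant has to be uniform in $\beta$, because $\beta_{N_n}\to\infty$.

\begin{theorem}\label{upper}
There are constants $c_2,c_3,n_0$ such that, for all $n\ge n_0$,
\begin{align}
E_f(f^*-f(x))^2&\le c_2\min_{\delta\in\Delta_n}\big\{b^2(\delta)+w^2(\delta)\big\}&&\text{for all }f\in B(L),\label{oracle}\\
R_\beta(f^*)&\le c_3\,\psi_{n,\beta}&&\text{for all }\beta\ge\beta_1.\label{rate}
\end{align}
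\end{theorem}

\begin{proof}
Since $1/n\le w^2(\delta)$, Lemmas \ref{path} and \ref{noise} give \eqref{oracle}. Let $h=(\log n/n)^{1/(2\beta+1)}$, so that $h^{\beta-1}=\psi_{n,\beta}$. As $(\log n/n)^{1/3}\le h\le1$, there is a grid point $\delta\in(h/a,h]$ once $n\ge n_0(a)$. For $f\in H(\beta)\cap B(L)$, Lemma \ref{kernel} and \eqref{grid} give
\[
b^2(\delta)+w^2(\delta)\le\frac{Ch^{2\beta-2}}{\beta_1-1}+\frac{a^3\log n}{nh^3}=\Big(\frac{C}{\beta_1-1}+a^3\Big)\psi_{n,\beta}^2.
\]
So \eqref{rate} follows from \eqref{oracle}.
\end{proof}

The next inequality is the only lower bound we need. It says that an estimator which beats $\psi_{n,\beta}$ on $H(\beta)$ cannot have risk much smaller than $\psi_{n,\beta}$ on any class at all.

\begin{theorem}\label{lower}
Let $|x|<1$, $\beta>1$ and $0<q\le1$. There are $\kappa>0$ and $n_1$ such that, for all $n\ge n_1$, all estimators $\hat f$ and all $\alpha>1$,
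\[
R_\beta(\hat f)+n^qR_\alpha(\hat f)\ge\kappa\,\psi_{n,\beta}.
\]
\end{theorem}

\begin{proof}
Let $h=(\log n/n)^{1/(2\beta+1)}$, with $n$ so large that $h\le1-|x|$. Fix a smooth function $\chi$ supported in the unit disc with $0\le\chi\le1=\chi(0)$, and put
\[
g(y)=\kappa h^{\beta-1}\chi\big((y-x)/h\big),\qquad\text{so that }\ g(x)=\kappa\,\psi_{n,\beta}.
\]
By scaling,
\[
\int(1+|\xi|^2)^\beta|\widetilde g(\xi)|^2\,d\xi=\kappa^2\int(h^2+|\xi|^2)^\beta|\widetilde\chi(\xi)|^2\,d\xi.
\]
Since $h\le1$, we can choose $\kappa>0$, independent of $n$, so that $g\in H(\beta)\cap B(L)$ and $(2e^{|\mu|}\kappa)^2\le q\sigma^2$.

Let $m_i=T_\mu g(\theta_i,s_i)$. The function $g$ is supported in a disc of radius $h$, whose chords have length at most $2h$. Hence $|m_i|\le2e^{|\mu|}\kappa h^\beta$, and so $m_i^2/\sigma^2\le qh^{2\beta}\le1$. Also, $m_i=0$ unless $|s_i-x\cdot\theta_i|\le h$, an event of probability at most $h$. The likelihood ratio of $g$ against the zero function is $\Lambda=\prod_i\exp\big((m_iY_i-m_i^2/2)/\sigma^2\big)$. Integrating out the Gaussian errors and using $e^z\le1+2z$ on $[0,1]$, we get
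\[
E_0\Lambda^2=\big(Ee^{m_1^2/\sigma^2}\big)^n\le(1+2qh^{2\beta+1})^n\le n^{2q}.
\]
The zero function lies in $H(\alpha)\cap B(L)$, so the Cauchy--Schwarz inequality gives
\[
g(x)\le E_g|\hat f-g(x)|+E_0\big[\Lambda|\hat f|\big]\le R_\beta(\hat f)+n^qR_\alpha(\hat f).\qedhere
\]
\end{proof}

We can now prove the theorem of Abhishek and Arya.

\begin{theorem}\label{main}
Let $|x|<1$ and $B_n=\{\beta_1<\dots<\beta_{N_n}\}$, with $\beta_1>1$ fixed and $\beta_{N_n}\to\infty$. On the scale $H(\beta)\cap B(L)$, $\beta\in B_n$, the rate $\psi_{n,\beta}$ is the adaptive rate of convergence, and $f^*$ attains it. No optimal adaptive estimator exists.
\end{theorem}

\begin{proof}
Part (a) of Definition \ref{arc} is \eqref{rate}. For part (b), suppose that $R_\beta(\hat f_n)\le c\gamma_{n,\beta}$ for all large $n$ and all $\beta\in B_n$, and that $\gamma_{n,\beta'}/\psi_{n,\beta'}\to0$. Let $\beta''$ be $\beta_{N_n}$, or any fixed index greater than $\beta'$ that lies in $B_n$ for all large $n$. The exponent $(\beta-1)/(2\beta+1)$ is strictly increasing, so there is $q\in(0,1]$ with $\psi_{n,\beta'}/\psi_{n,\beta''}\ge n^{3q}$ for large $n$.

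Apply Theorem \ref{lower} with $\beta=\beta'$ and this $q$. Since $R_{\beta'}(\hat f_n)=o(\psi_{n,\beta'})$, for large $n$ we have
\[
\gamma_{n,\alpha}\ge\frac{\kappa}{2c}\,n^{-q}\,\psi_{n,\beta'}\qquad\text{for every }\alpha\in B_n.
\]
Taking $\alpha=\beta'$ and $\alpha=\beta''$ yields
\[
\frac{\gamma_{n,\beta'}}{\psi_{n,\beta'}}\cdot\frac{\gamma_{n,\beta''}}{\psi_{n,\beta''}}\ge\Big(\frac{\kappa}{2c}\Big)^2n^{-2q}\,\frac{\psi_{n,\beta'}}{\psi_{n,\beta''}}\ge\Big(\frac{\kappa}{2c}\Big)^2n^{q}\longrightarrow\infty.
\]
This proves (b).

Finally, the ratio $\phi_{n,\beta}/\psi_{n,\beta}=(\log n)^{-(\beta-1)/(2\beta+1)}$ tends to $0$ at $\beta_1$ and is at most $1$ for every $\beta$. By (b), the rate $\phi_{n,\beta}$ is not attainable.
\end{proof}

\begin{remark}
The last conclusion also holds if optimality is defined through the exact minimax risk $\inf_{\hat f}R_\beta(\hat f)$. Indeed, Lemma \ref{kernel} gives
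\[
R_\beta^2(\bar f_\delta)\le\frac{C\delta^{2\beta-2}}{\beta_1-1}+\frac{c_0EV^2}{n\delta^3}\qquad(\beta\ge\beta_1),
\]
which is a constant multiple of $\phi_{n,\beta}^2$ at $\delta=n^{-1/(2\beta+1)}$. So an estimator attaining the minimax risk would attain $\phi_{n,\beta}$.
\end{remark}

\begin{remark}\label{theirs}
The estimator of \cite{AA} is $f^*$ with $\tau(\delta,\eta)=v(\delta)\lambda(\delta)+v(\delta,\eta)\lambda(\eta)$. In the normalization used in the proofs there,
\[
v^2(\delta)=\frac{c^*}{n\delta^3},\qquad v^2(\delta,\eta)=\frac{c^{**}}{n}\int_{\mathbb R}(K_\eta-K_\delta)^2,\qquad\lambda^2(\delta)=\max\Big\{1,D_2\log\frac1\delta\Big\},
\]
where $c^*,c^{**}>0$ are constants and $D_2$ is taken sufficiently large. Grid points $\eta<\delta$ satisfy $\eta\le\delta/2\le1/2$. So by \eqref{planch} below, the integral lies between $\frac{7}{24\pi}\eta^{-3}$ and $(1+|\mu|)\eta^{-3}$. For $D_2\ge1$, the ratio $\lambda^2(\eta)/\log(e/\eta)$ lies between $D_2/3$ and $D_2$. Also $v(\delta)\lambda(\delta)\le v(\eta)\lambda(\eta)$. Therefore $\tau(\delta,\eta)/w(\eta)$ lies between two fixed positive multiples of $\sqrt{D_2}$, and \eqref{thr} holds for large $D_2$. Theorems \ref{upper} and \ref{main} thus apply to that estimator.
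\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{kernel}]
Substituting $r=\sqrt{\rho^2+\mu^2}$ gives
\[
K_\delta(s)=\frac1\pi\int_0^{1/\delta}\cos(sr)\,\rho\,d\rho,
\]
so $|K_\delta|\le\delta^{-2}$. Put $K_\infty=0$. For $0<\eta\le1$ and $\eta<\delta\le\infty$, Plancherel's theorem and the same substitution give
\begin{equation}\label{planch}
\int_{\mathbb R}(K_\eta-K_\delta)^2=\frac1\pi\int_{1/\delta}^{1/\eta}\rho\sqrt{\rho^2+\mu^2}\,d\rho\le(1+|\mu|)\eta^{-3}.
\end{equation}
Both bounds on $W_\delta$ follow, with $c_0=(1+|\mu|)e^{2|\mu||x|}$.

For the bias we rederive the inversion formula of \cite{TM}, as in \cite[Section II.6]{Natterer}. By Fubini's theorem, with $z=x-y$,
\begin{equation}\label{mean}
f_\delta=\frac1{4\pi^2}\int_{\mathbb R^2}f(y)\int_0^{1/\delta}\int_{\mathrm S^1}e^{-\mu z\cdot\theta^\perp}\cos(rz\cdot\theta)\,d\theta\,\rho\,d\rho\,dy.
\end{equation}
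For $p\in\mathbb C^2$, the integral $\int_{\mathrm S^1}e^{p\cdot\theta}d\theta$ depends only on $p_1^2+p_2^2$. To see this, expand the exponential. The polynomial $\int_{\mathrm S^1}(p\cdot\theta)^kd\theta$ is zero for odd $k$ and a multiple of $(p_1^2+p_2^2)^{k/2}$ for even $k$. This holds for real $p$ by rotation invariance, and hence for all $p$.

The vectors $p=\mu z^\perp\pm irz$ and $p=i\rho z$ all have $p_1^2+p_2^2=-\rho^2|z|^2$. Since $-z\cdot\theta^\perp=z^\perp\cdot\theta$, the innermost integral in \eqref{mean} equals $\int_{\mathrm S^1}e^{i\rho z\cdot\theta}d\theta$. Writing $\xi=\rho\theta$, we obtain
\[
f_\delta=\frac1{4\pi^2}\int_{|\xi|\le1/\delta}\widetilde f(\xi)e^{i\xi\cdot x}\,d\xi.
\]
If $f\in H(\beta)$, then $\widetilde f$ is integrable. Fourier inversion and the Cauchy--Schwarz inequality give
\[
(f_\delta-f(x))^2\le\frac{C}{(2\pi)^4}\int_{|\xi|>1/\delta}|\xi|^{-2\beta}\,d\xi\le\frac{C\delta^{2\beta-2}}{\beta-1}.\qedhere
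\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A. Abhishek. Minimax optimal estimator in the stochastic inverse problem for exponential Radon transform. arXiv:2009.07131, 2020.

\bibitem{AA} A. Abhishek and S. Arya. Adaptive estimation of a function from its Exponential Radon Transform in presence of noise. arXiv:2011.06887, 2020.

\bibitem{BMM} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.

\bibitem{BS} S. Brenner Miguel and J. Steck. Adaptive local density estimation in tomography. arXiv:2306.15640, 2023.

\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{Butucea} C. Butucea. The adaptive rate of convergence in a problem of pointwise density estimation. \emph{Statist. Probab. Lett.}, 47:85--90, 2000.

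\bibitem{Cavalier} L. Cavalier. On the problem of local adaptive estimation in tomography. \emph{Bernoulli}, 7:63--78, 2001.

\bibitem{DR} J. C. Duchi and F. Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.

\bibitem{GL11} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.

\bibitem{GL14} A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. \emph{Probab. Theory Related Fields}, 159:479--543, 2014.

\bibitem{KT} A. P. Korostel\"ev and A. B. Tsybakov. Optimal rates of convergence of estimators in a probabilistic setup of tomography problem. \emph{Problems Inform. Transmission}, 27:73--81, 1991.

\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

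\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.}, 25:929--947, 1997.

\bibitem{Mathe} P. Math\'e. The Lepskii principle revisited. \emph{Inverse Problems}, 22:L11--L15, 2006.

\bibitem{Natterer} F. Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, Philadelphia, 2001.

\bibitem{TM} O. Tretiak and C. Metz. The exponential Radon transform. \emph{SIAM J. Appl. Math.}, 39:341--354, 1980.

\bibitem{Tsybakov} A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. \emph{Ann. Statist.}, 26:2420--2469, 1998.

\end{thebibliography}

\end{document}
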